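\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}}#1}}

\title{One-Dimensional IGA Laplace Eigenfrequencies under Convex or Concave Reparametrization: An Elementary Proof of the Ordering Theorem and the Uniform Weyl's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet Laplacian on an interval, discretized by splines of maximal smoothness on the image of a uniform grid under a $C^2$ map $\phi$ with $\phi'>0$ and $\phi''\neq0$. Using GLT theory, Lamsahel, El Akri and Ratnani proved an ordering theorem for the eigenfrequencies of two such maps, and a uniform discrete Weyl's law. We derive both from the min--max principle and one explicit family of splines, without any prior result on spectral distributions. For degree $p$ and $n$ cells, the proof bounds the error in Weyl's law by $5p/\sqrt n$, independently of $\phi$. We also show that the rearranged symbol has slope $\pi$ at zero and that, for fixed $p$ and $\phi$, its samples approximate the non-outlier eigenfrequencies with uniformly vanishing relative error.
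\end{abstract}

\noindent\keywords{Laplace operator, Isogeometric analysis, Reparametrization, Eigenfrequencies, Discrete Weyl's law, Min--max principle.}

\section{Introduction}

In Isogeometric Analysis (IGA) \cite{HCB}, a differential equation is discretized by splines composed with a parametrization of the domain. The parametrization has no effect on the exact spectrum, but it changes the discrete one. This matters in the control of waves, where suitably mapped grids restore uniform observability \cite{EMZ} and produce an average spectral gap \cite{BS}.

Lamsahel, El Akri and Ratnani \cite{LER} (see also their earlier preprint \cite{LER0}) studied this effect for convex and concave reparametrizations of $[0,1]$. Their central result says that, on an interval where the distribution functions of two symbols are strictly ordered, eigenfrequencies of equal index are eventually ordered the opposite way. They also obtained a uniform discrete Weyl's law. Both proofs rest on three earlier results: the computation of the spectral symbol by the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GS}, the pointwise Weyl's law of Bianchi \cite{B}, and the $C^1$ regularity of the distribution function \cite{BS}.

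The shortest route that we know in the literature starts from the GLT symbol and then uses monotonicity to make the convergence uniform, as Bogoya, B\"ottcher and Maximenko do in \cite[Theorem 1.2 and Proposition 3.2]{BBM}. This shortens the last step only. All the spectral information still comes from the GLT theorem, whose proof requires Szeg\H{o}'s theorem, approximating classes of sequences, and a symbolic calculus for products and inverses. This leads to the question answered here: \textsl{can the eigenfrequencies be counted directly?}

We count them with one lemma and one Riemann sum. On a block of $m$ cells, $m$ explicit splines diagonalize the constant-coefficient mass and stiffness forms simultaneously. At the cost of $p$ linear conditions, their combinations extend by zero to the whole interval. This yields test spaces for both directions of the min--max principle.

The ingredients are classical. Localization combined with min--max is the method of Weyl and Courant \cite[Chapter VI]{CH}, and freezing coefficients on blocks is the idea behind locally Toeplitz sequences \cite{T}. The explicit splines are Schoenberg's exponential splines \cite{S}, and averaging over a boundary phase comes from Floquet theory. For constant coefficients, counting estimates for band Toeplitz matrices appear in \cite{ZZTA}, and a much finer analysis of the IGA spectrum appears in \cite{E}. Our contribution is to combine these ideas into a short, complete proof with an explicit remainder.

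\subsection{Main results}

Let $p\geq1$, $n\geq2$ and $N=n+p-2$. Throughout, the reparametrizations belong to the class used in \cite{LER},
\[
\mathbf C_{[0,1]}=\left\{\phi\in C^2([0,1]):\ \phi'>0,\ [\phi''>0\text{ or }\phi''<0],\ \phi(0)=0,\ \phi(1)=1\right\}.
\]
Let $\lambda^\phi_{1,h}\leq\dots\leq\lambda^\phi_{N,h}$ be the IGA eigenvalues for degree $p$ and step $h=1/n$, and let $\omega^p_\phi(x,\theta)=e_p(\theta)/\phi'(x)^2$ be the symbol. Both are defined in Section \ref{sec:prelim}. With $\mu_d$ denoting Lebesgue measure on $\mathbb R^d$, put
\[
\nu_k^\phi=\sqrt{n^{-2}\lambda^\phi_{k,h}},\qquad
\Psi^p_\phi(y)=\mu_2\left(\left\{(x,\theta)\in[0,1]\times[0,\pi]:\ \sqrt{\omega^p_\phi(x,\theta)}\leq y\right\}\right).
\]
The rearranged symbol is $\sqrt{\xi^p_\phi}(x)=\inf\{y\geq0:\Psi^p_\phi(y)>\pi x\}$ for $0<x<1$, extended to the endpoints by its limits. The first two results below are the main ones. The other three cover the remaining numbered items of \cite[Section 1.1]{LER}.

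\begin{enumerate}
\item \emph{Uniform Weyl's law} (Theorem \ref{weyl}, which contains \cite[Theorem 5.1]{LER}). For all $y\geq0$,
\[
\left|\frac{|\{k:\nu^\phi_k\leq y\}|}{N+1}-\frac1\pi\Psi^p_\phi(y)\right|\leq\frac{5p}{\sqrt n}.
\]

\item \emph{Ordering} (Theorem \ref{order}, which contains \cite[Theorem 4.1]{LER}). Suppose that $\Psi^p_{\phi_1}>\Psi^p_{\phi_2}$ on a compact interval $I$. Once $n$ exceeds an explicit threshold, $\nu_k^{\phi_1}<\nu_k^{\phi_2}$ whenever at least one of these two numbers lies in $I$.

\item \emph{Packs of eigenfrequencies} (Corollary \ref{packs}, which contains \cite[Theorem 4.4]{LER}). Divide an interval on which $\Psi^p_\phi$ is strictly convex into a fixed number of equal parts. For large $n$, the number of $\nu^\phi_k$ in each part increases from left to right. It decreases if $\Psi^p_\phi$ is strictly concave.

\item \emph{Behavior at zero} (Theorem \ref{zero}). We have $\sqrt{\xi^p_\phi}(x)\sim\pi x$ as $x\to0^+$. This is \cite[Theorem 3.1]{LER}, with its constant $\gamma$ evaluated for every $p$.

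\item \emph{Estimations} (Theorem \ref{estim}). For fixed $p$ and $\phi$, the estimates of \cite[Corollaries 5.1--5.3]{LER} for non-outlier eigenfrequencies hold. The low-frequency hypothesis made there is always satisfied.
\end{enumerate}

\subsection{Outline of the Paper}

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:symbol} gives the elementary properties of $\Psi^p_\phi$. The two main theorems are proved in Section \ref{sec:impact}, which needs only the first paragraph of Section \ref{sec:symbol}. Section \ref{sec:estim} is a supplement on relative errors, and is the only place where a spline approximation estimate is quoted. Section \ref{sec:concl} closes with some comments.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the $L^2$ norm. When only one map $\phi$ is involved, we abbreviate $\nu_k^\phi$, $\omega^p_\phi$ and $\Psi^p_\phi$ to $\nu_k$, $\omega$ and $\Psi$.

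\subsection{The Galerkin Discretization}

Let $\mathbb S^p$ be the space of $C^{p-1}$ splines of degree at most $p$ on $[0,1]$ with breakpoints $j/n$. Its elements that vanish at $0$ and $1$ form a subspace $\mathbb S^p_0$ of dimension $N$. The IGA discretization of
\[
-v''=\lambda v\ \text{ in }(0,1),\qquad v(0)=v(1)=0,
\]
is the Galerkin method with trial functions $v=u\circ\phi^{-1}$, $u\in\mathbb S^p_0$. After a change of variable, the stiffness and mass forms are
\[
\|u\|_K^2=\int_0^1\frac{|u'|^2}{\phi'}\,dx,\qquad \|u\|_M^2=\int_0^1\phi'\,|u|^2\,dx .
\]
The $\lambda^\phi_{k,h}$ are the eigenvalues of the first form relative to the second on $\mathbb S_0^p$, counted with multiplicity. Allowing complex-valued splines does not change them. We use the min--max principle in the following form.

\begin{quote}
(MM) If $\|u\|_K<ny\|u\|_M$ for all nonzero $u$ in a $d$-dimensional subspace of $\mathbb S^p_0$, then $\nu_k<y$ for at least $d$ indices $k$. The same holds with $>$ in both places.
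\end{quote}

\subsection{The IGA Symbol}

The cardinal B-spline $\mathcal N_p$ is the convolution of $p+1$ copies of the indicator function of $[0,1]$. It is a compactly supported $C^{p-1}$ spline of degree $p$ with integer knots. Its Fourier transform $\widehat{\mathcal N}_p(\eta)=\int\mathcal N_p(x)e^{-i\eta x}dx$ satisfies
\[
|\widehat{\mathcal N}_p(\eta)|^2=\left(\frac{2\sin(\eta/2)}{\eta}\right)^{2p+2},
\]
and this is the Fourier transform of the even function $\mathcal N_{2p+1}(p+1+\cdot)$. As in \cite{LER}, we set $e_p=f_p/g_p$, where
\begin{equation}\label{fg}
\begin{aligned}
g_p(\theta)&=\sum_{|k|\leq p}\mathcal N_{2p+1}(p+1-k)e^{ik\theta}=\sum_{l\in\mathbb Z}|\widehat{\mathcal N}_p(\theta+2\pi l)|^2,\\
f_p(\theta)&=-\sum_{|k|\leq p}\mathcal N''_{2p+1}(p+1-k)e^{ik\theta}=\sum_{l\in\mathbb Z}(\theta+2\pi l)^2|\widehat{\mathcal N}_p(\theta+2\pi l)|^2 .
\end{aligned}
\end{equation}
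In each line, the first equality is the definition and the second is Poisson's summation formula. Thus $g_p>0$, and $e_p$ is continuous, nonnegative, even and $2\pi$-periodic, with $e_p(0)=0<e_p(\pi)$.

\section{Symbol analysis}\label{sec:symbol}

For $t\geq0$, let $\Theta(t)=\mu_1(\{\theta\in[0,\pi]:e_p(\theta)\leq t^2\})$. Fubini's theorem gives
\begin{equation}\label{fubini}
\Psi(y)=\int_0^1\Theta\bigl(y\phi'(x)\bigr)\,dx,\qquad y\geq0.
\end{equation}
Since $e_p$ is not constant, $f_p-t^2g_p$ is a nonzero trigonometric polynomial, so $e_p=t^2$ at only finitely many points of a period. Hence the nondecreasing function $\Theta$ is continuous and vanishes at $0$. By \eqref{fubini}, the same is true of $\Psi$.

\begin{theorem}[Behavior at zero]\label{zero}
Let $p\geq1$, $\phi\in\mathbf C_{[0,1]}$ and $Y=\max\sqrt\omega$. Then $\Psi$ maps $[0,Y]$ homeomorphically onto $[0,\pi]$, so that $\sqrt{\xi^p_\phi}(x)=\Psi^{-1}(\pi x)$. Moreover, $\Psi$ has right derivative $1$ at $0$, and
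\[
\sqrt{\xi^p_\phi}(x)\sim\pi x\qquad\text{as }x\to0^+ .
\]
\end{theorem}

\begin{proof}
If $0\leq y<y'\leq Y$, the set $\{y<\sqrt\omega<y'\}$ is nonempty and relatively open in $[0,1]\times[0,\pi]$, so $\Psi(y)<\Psi(y')$. This proves the first assertion. For $0<\theta\leq\pi$, cancelling the sines in \eqref{fg} gives
\[
e_p(\theta)=\frac{\sum_l(\theta+2\pi l)^{-2p}}{\sum_l(\theta+2\pi l)^{-2p-2}} .
\]
As $|\theta+2\pi l|\geq\theta$, we have $e_p(\theta)\geq\theta^2$. As the sums over $l\neq0$ stay bounded, $e_p(\theta)\sim\theta^2$ at $0$. Therefore $\Theta(t)\leq t$, and $\Theta(t)/t\to1$ as $t\to0^+$. Dominated convergence in \eqref{fubini} yields $\Psi(y)/y\to\int_0^1\phi'=1$, and the last assertion follows by inversion.
\end{proof}

\section{Impact of reparametrization: counting and ordering the eigenfrequencies}\label{sec:impact}

A \emph{block} is a union of consecutive cells $[j/n,(j+1)/n]$. We first construct the test spaces on one block.

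\begin{lemma}\label{block}
Let $B$ be a block of $m$ cells, and let $t\geq0$. There are subspaces $U_B^-(t)$ and $U_B^+(t)$ of $\mathbb S^p_0$, consisting of functions supported in $B$, such that
\begin{align*}
\dim U_B^-(t)&\geq \frac m\pi\Theta(t)-p, & \|u'\|&<nt\|u\|\quad\text{on }U_B^-(t)\setminus\{0\},\\
\dim U_B^+(t)&\geq m-\frac m\pi\Theta(t)-p, & \|u'\|&>nt\|u\|\quad\text{on }U_B^+(t)\setminus\{0\}.
\end{align*}
\end{lemma}

\begin{proof}
Rescale $B$ to $[0,m]$. The knots become integers and the factor $n$ disappears. Consider the splines
\[
s_\theta(x)=\sum_{j\in\mathbb Z}e^{ij\theta}\mathcal N_p(x-j)=\sum_{l\in\mathbb Z}\widehat{\mathcal N}_p(\theta+2\pi l)\,e^{i(\theta+2\pi l)x}.
\]
The second equality is the Fourier expansion of the $1$-periodic Lipschitz function $e^{-i\theta x}s_\theta(x)$, and it can be differentiated termwise in $L^2(0,m)$.

Fix $\alpha\in\mathbb R$ and let $\theta$ run through the $m$ points $\alpha+2\pi j/m$, $1\leq j\leq m$. The exponentials with frequencies in $\alpha+\frac{2\pi}m\mathbb Z$ are orthogonal on $(0,m)$, and different $\theta$ use disjoint sets of them. So the $s_\theta$ are mutually orthogonal, as are the $s_\theta'$. By \eqref{fg},
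\[
\|s_\theta\|^2=mg_p(\theta)>0,\qquad \|s_\theta'\|^2=mf_p(\theta)=e_p(\theta)\|s_\theta\|^2 .
\]
Let $W_\alpha$ be the span of those $s_\theta$ with $e_p(\theta)<t^2$. Then $\|s'\|<t\|s\|$ on $W_\alpha\setminus\{0\}$. As $\alpha$ ranges over $[0,2\pi]$, each of the $m$ points satisfies $e_p(\theta)<t^2$ for a proportion $\Theta(t)/\pi$ of the values. We can therefore choose $\alpha$ with $\dim W_\alpha\geq m\Theta(t)/\pi$.

Every $s\in W_\alpha$ satisfies $s(x+m)=e^{im\alpha}s(x)$. Hence the $p$ linear conditions
\[
s(0)=s'(0)=\dots=s^{(p-1)}(0)=0
\]
imply the same conditions at $m$. Under them, $s|_{[0,m]}$ extends by zero to a $C^{p-1}$ spline on $\mathbb R$. Scaled back, these extensions lie in $\mathbb S_0^p$ and form $U_B^-(t)$. The same construction with $e_p(\theta)>t^2$ gives $U_B^+(t)$.
\end{proof}

\begin{theorem}[Uniform discrete Weyl's law]\label{weyl}
Let $p\geq1$, $n\geq2$ and $\phi\in\mathbf C_{[0,1]}$. For all $y\geq0$ and all $1\leq k\leq N$,
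\begin{equation}\label{uniform}
\left|\frac{|\{j:\nu_j\leq y\}|}{N+1}-\frac1\pi\Psi(y)\right|\leq\frac{5p}{\sqrt n},
\qquad
\left|\frac{k}{N+1}-\frac1\pi\Psi(\nu_k)\right|\leq\frac{5p}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $r=\lceil\sqrt n\,\rceil$, and split $[0,1]$ into at most $r$ blocks $B$, each with $m_B\leq r$ cells. The function $F(x)=\Theta(y\phi'(x))/\pi$ is monotone with values in $[0,1]$, so its oscillations on the blocks add up to at most $1$. Consequently, both $\sum_Bm_B\min_BF$ and $\sum_Bm_B\max_BF$ lie within $r$ of $n\int_0^1F=n\Psi(y)/\pi$.

Put $a_B=\min_B\phi'$ and $b_B=\max_B\phi'$. Every nonzero $u\in U_B^-(ya_B)$ satisfies
\[
\|u\|_K^2\leq a_B^{-1}\|u'\|^2<n^2y^2a_B\|u\|^2\leq n^2y^2\|u\|_M^2 .
\]
On $U_B^+(yb_B)$ the reverse inequalities hold, with $b_B$ in place of $a_B$. Functions supported in different blocks are orthogonal for both forms. We may thus apply (MM) to $\bigoplus_BU_B^-(ya_B)$ and to $\bigoplus_BU_B^+(yb_B)$, which gives
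\begin{align*}
|\{j:\nu_j<y\}|&\geq\sum_B\Bigl(m_B\min_BF-p\Bigr)\geq\frac n\pi\Psi(y)-(p+1)r,\\
|\{j:\nu_j>y\}|&\geq\sum_B\Bigl(m_B-m_B\max_BF-p\Bigr)\geq n-\frac n\pi\Psi(y)-(p+1)r .
\end{align*}
There are $n+p-2$ eigenfrequencies in all, and $(p+1)r+p-1\leq2pr\leq4p\sqrt n$. Therefore
\[
\frac n\pi\Psi(y)-4p\sqrt n\ \leq\ |\{j:\nu_j<y\}|\ \leq\ |\{j:\nu_j\leq y\}|\ \leq\ \frac n\pi\Psi(y)+4p\sqrt n .
\]
When $y=\nu_k$, the index $k$ lies between the two counts. Replacing $n\Psi(y)/\pi$ by $(N+1)\Psi(y)/\pi$ costs at most $p-1$. Division by $N+1\geq n$ now gives both estimates.
\end{proof}

By the second estimate in \eqref{uniform}, the number $\Psi^p_\phi(\nu_k^\phi)$ hardly depends on $\phi$. The ordering theorem follows at once.

\begin{theorem}[Ordering of eigenfrequencies]\label{order}
Let $p\geq1$ and $\phi_1,\phi_2\in\mathbf C_{[0,1]}$. Let $I\subset[0,\infty)$ be a compact interval on which $\Psi^p_{\phi_1}>\Psi^p_{\phi_2}$, and put $\delta=\min_I(\Psi^p_{\phi_1}-\Psi^p_{\phi_2})$. If $n>(10\pi p/\delta)^2$ and at least one of $\nu_k^{\phi_1}$, $\nu_k^{\phi_2}$ belongs to $I$, then
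\[
\sqrt{\lambda^{\phi_1}_{k,h}}<\sqrt{\lambda^{\phi_2}_{k,h}} .
\]
\end{theorem}

\begin{proof}
By continuity, $\delta>0$. Suppose that $\nu_k^{\phi_2}\leq\nu_k^{\phi_1}$, and let $y\in I$ be one of these two numbers. Monotonicity and \eqref{uniform} give
\[
\delta\leq\Psi^p_{\phi_1}(y)-\Psi^p_{\phi_2}(y)\leq\Psi^p_{\phi_1}\bigl(\nu_k^{\phi_1}\bigr)-\Psi^p_{\phi_2}\bigl(\nu_k^{\phi_2}\bigr)\leq\frac{10\pi p}{\sqrt n},
\]
contrary to the assumption on $n$.
\end{proof}

Theorem 4.1 of \cite{LER} is stated for a closed interval of normalized eigenvalues inside the ranges of both symbols. It is obtained by taking for $I$ the set of square roots of that interval.

\begin{corollary}[Packs of eigenfrequencies]\label{packs}
Let $p\geq1$ and $\phi\in\mathbf C_{[0,1]}$. Fix equally spaced points $0\leq y_0<\dots<y_q$, and put $E^i=|\{k:y_{i-1}<\nu_k\leq y_i\}|$. If $\Psi$ is strictly convex on $[y_0,y_q]$, then $E^1<\dots<E^q$ for all large $n$. If it is strictly concave there, then $E^1>\dots>E^q$ for all large $n$.
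\end{corollary}

\begin{proof}
By \eqref{uniform}, $\pi(E^{i+1}-E^i)/(N+1)$ tends to $\Psi(y_{i+1})-2\Psi(y_i)+\Psi(y_{i-1})$. This limit is positive in the first case and negative in the second.
\end{proof}

\section{Eigenfrequency estimations}\label{sec:estim}

Relative errors require more information on the lowest frequencies than \eqref{uniform} provides. In \cite{LER}, this information is a hypothesis. We obtain it from the classical Rayleigh--Ritz argument \cite[Chapter 6]{SF} and Aubin--Nitsche duality. We use the following case of \cite[Theorem 1]{SMS}: if $p\geq1$, $w\in H^1(0,1)$, and $s$ is the $L^2$ projection of $w$ onto $\mathbb S^{p-1}$ (the piecewise constants when $p=1$), then
\begin{equation}\label{approx}
\|w-s\|\leq\frac{1}{\pi n}\|w'\| .
\end{equation}
All functions in this section are real-valued.

\begin{lemma}\label{low}
For $\phi\in\mathbf C_{[0,1]}$, there is a constant $C>0$ depending only on $\phi$ such that
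\[
k\pi\leq\sqrt{\lambda^\phi_{k,h}}\leq\frac{k\pi}{1-Ck/n}\qquad\text{whenever }1\leq k\leq N\text{ and }Ck<n .
\]
\end{lemma}

\begin{proof}
On $H^1_0(0,1)$, the two forms have eigenvalues $(j\pi)^2$ and eigenfunctions $\sin(j\pi\phi)$. The lower bound follows by min--max.

Let $P$ be the $K$-orthogonal projection of $H_0^1(0,1)$ onto $\mathbb S^p_0$, and let $z=u-Pu$ with $u\in H^1_0(0,1)$. Choose $g$ with $g'=-\phi'z$ and $\int_0^1\phi'g=0$, and put $w=\phi'g$. Since $g$ vanishes somewhere, $\max|g|\leq\int_0^1\phi'|z|\leq\|z\|_M$. Hence $w'=\phi''g-(\phi')^2z$ satisfies $\|w'\|\leq C_1\|z\|_M$, with $C_1$ depending only on $\phi$.

The projection $s$ in \eqref{approx} has mean zero, as $w$ does. It is therefore the derivative of an element of $\mathbb S^p_0$, and so $\int_0^1sz'/\phi'=0$. Integrating by parts,
\[
\|z\|_M^2=\int_0^1gz'\,dx=\int_0^1\frac{(w-s)z'}{\phi'}\,dx\leq\frac{C}{\pi n}\|z\|_M\|z\|_K,
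\qquad C=\frac{C_1}{\sqrt{\min\phi'}} .
\]
Since $\|z\|_K\leq\|u\|_K$, we obtain $\|u-Pu\|_M\leq C\|u\|_K/(\pi n)$.

Now let $u$ lie in the span of $\sin(j\pi\phi)$, $1\leq j\leq k$. Then $\|Pu\|_K\leq\|u\|_K\leq k\pi\|u\|_M$, and thus $\|Pu\|_M\geq(1-Ck/n)\|u\|_M$. The image of this span under $P$ has dimension $k$, and min--max gives the upper bound.
\end{proof}

Write $\sigma=\sqrt{\xi^p_\phi}$ and $x_k=k/(N+1)$. Let $\mathcal I(p,n)=\{k:\nu_k\leq Y\}$ be the set of non-outlier indices.

\begin{theorem}\label{estim}
Fix $p\geq1$ and $\phi\in\mathbf C_{[0,1]}$, and let $n\to\infty$. Then $\nu_k/x_k\to\pi$ along any indices $k=k(n)$ with $x_k\to0$. Moreover,
\begin{equation}\label{rel}
\max_{k\in\mathcal I(p,n)}\frac{|\nu_k-\sigma(x_k)|}{x_k}\longrightarrow0,
\qquad
\max_{k\in\mathcal I(p,n)}\left|\frac{\nu_k}{\sigma(x_k)}-1\right|\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
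The first assertion follows from Lemma \ref{low}, since $(N+1)/n\to1$. Let $k=k(n)$ attain the first maximum in \eqref{rel}. By compactness, it suffices to consider subsequences along which $x_k\to x\in[0,1]$.

If $x=0$, both $\nu_k/x_k$ and $\sigma(x_k)/x_k$ tend to $\pi$, the latter by Theorem \ref{zero}. If $x>0$, then $\Psi(\nu_k)/\pi\to x$ by \eqref{uniform}, so both $\nu_k=\sigma(\Psi(\nu_k)/\pi)$ and $\sigma(x_k)$ tend to $\sigma(x)$. This proves the first limit. The second follows because, by Theorem \ref{zero}, $\sigma(x)/x$ has a positive lower bound on $(0,1]$.
\end{proof}

The first assertion is the hypothesis $\beta=1$ of \cite[Corollary 5.1]{LER}. The two limits in \eqref{rel} are statement (ii) of that corollary and the conclusion of \cite[Corollary 5.3]{LER}. Multiplying the terms by $x_k\leq1$ gives the limits in \cite[Lemma 4.1 and Corollary 5.2]{LER}.

\section{Conclusions, further comments, and future work}\label{sec:concl}

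The ordering theorem and the uniform Weyl's law of \cite{LER} follow from a dimension count on blocks of about $\sqrt n$ cells. The count replaces the GLT theorem, the pointwise Weyl's law and the passage to uniform convergence. Comparing $\Psi(\nu_k)$ with $k\pi/(N+1)$, without inverting $\Psi$, also removes the need to differentiate $\Psi$ or to treat outliers separately.

Sections \ref{sec:symbol} and \ref{sec:impact} use only that $\phi'$ is continuous, positive and monotone, with integral $1$. We do not claim that the rate $n^{-1/2}$ is optimal. It is too coarse to separate consecutive eigenfrequencies, so the uniform gap property that motivates \cite{BS,LER} would require a finer analysis.

\end{document}
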